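# Sharp Limits on Certifying the Fairness of a Crowd from Its Annotators

Claude

*Autonomous unpublished manuscript*

## Abstract

Crowdsourced labels are usually aggregated by a vote, and one would like to infer the fairness of the vote from that of the voters. Singer et al. (2026) bound the demographic parity gap of Majority Vote over $R$ annotators by about $\sqrt R$ times the individual gaps. We show that no such bound holds when votes are correlated through the true label, and we determine what replaces it.

If tasks have $d$ feature values, annotators must be examined in panels of size $k=4d-2$ in the one-coin model and $k=4d-1$ in the two-coin model. We construct competent crowds in which every smaller panel is exactly fair, while the consensus has a gap close to $1/2$ and $1$, respectively. For every panel size $m\ge k$, the worst-case amplification of Majority Vote is $\Theta((R/m)^{k/2})$, and no rule has a larger order.

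Changing the rule helps only at a price in accuracy. Among rules whose error exponent is within $\eta$ of the optimum, the least amplification is $\Theta(\eta^{-k})$. In the two-coin model we find both leading constants at the critical panel size.

## 1. Introduction

When ground truth is unavailable, each task is shown to several annotators and their answers are merged. Demographic parity can be measured for each annotator without knowing the truth. It is therefore tempting to audit the annotators separately and deduce a guarantee for the consensus.

Singer et al. (2026) give two guarantees for Majority Vote. Their Proposition 3.2 says that its parity gap approaches that of the truth exponentially fast. Their Proposition 3.6 states that

$$
\Delta_{\rm DP}(\hat Y^{\rm MV})\le \frac{\eta_0}{\min_a\sqrt{V_R(a)}}\sum_{r=1}^R\Delta_{\rm DP}(\tilde Y_r),\tag{1}
$$

where $\eta_0\approx0.4688$ and $V_R(a)=\sum_r\operatorname{Var}(\tilde Y_r\mid A=a)$. This suggests that voting amplifies bias by at most order $\sqrt R$.

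The proof of (1) treats the votes as independent given the sensitive attribute $A$. Informative annotators are not independent in this sense, because they all respond to the same true label. We ask for the best inequality of this kind under the usual crowdsourcing models.

**Contributions.**

- *Hidden bias.* We construct crowds whose unfairness is invisible to all panels below a critical size $k$ (Theorem 3.1). Such panels can certify only rules of polynomial degree less than $k$ (Proposition 3.2).
- *Sharp amplification.* We prove matching lower and upper bounds of order $(R/m)^{k/2}$ for all $k\le m\le R$, allowing unequal annotators and assuming no separation between task types (Theorem 3.3). For two-coin annotators and $m=k$, we also obtain the leading constant (Theorem 3.4).
- *A lower bound for every voting rule.* The optimal error exponent is incompatible with bounded amplification. We determine the trade-off and give a rule that attains it (Theorem 4.1).

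### 1.1 Related work

**Crowdsourcing.** We use the model of Dawid and Skene (1979), whose optimal error exponent was found by Gao et al. (2016). The closest work is Singer et al. (2026). Besides the guarantees above, it proposes FairCrowd, which enforces parity through group-dependent post-processing.

**Fairness.** Parity can fail under composition (Dwork and Ilvento, 2019), although choosing a fair classifier at random preserves it (Grgić-Hlača et al., 2017). Rystrøm et al. (2026) bound error disparities of ensembles using the error and disagreement rates of their members. Our bounds use only observable parity gaps. Exact fairness of all panels of a given size is the bounded indistinguishability of Bogdanov et al. (2016).

**Mixtures.** Within a group, the votes follow a mixture of product distributions. The threshold $2n-1$ for identifying $n$ components is well known (Teicher, 1963; Tahmasebi et al., 2018), and it accounts for the two-coin value $4d-1$. Moment matching through divided differences is also classical.

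Quantitatively, Chen and Moitra (2019, Lemma 5.5) show that two $n$-component mixtures on $R$ bits at total variation distance $\varepsilon$ differ by $\operatorname{poly}(R,1/\varepsilon,2^n)^{-O(n)}$ in a low-order moment. Our comparison is linear in $\varepsilon$. For skills bounded away from $0$ and $1$, it also has the optimal dependence on both $R$ and the panel size. Gordon et al. (2024) treat parameter recovery, which requires separation.

We take the idea of interpolating at the atoms of two mixtures from Wu and Yang (2020) and Doss et al. (2023). We implement it with the multivariate interpolant of Kergin (1980).

## 2. Problem Setting

A task has a sensitive attribute $A\in\{0,1\}$, a feature $X$ taking at most $d$ values, and a true label $Y\in\{0,1\}$. Their joint law is arbitrary, with both groups of positive probability. Given $(A,X,Y)$, the votes $\tilde Y_1,\dots,\tilde Y_R$ are independent, with skills

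$$
p_r(a,x,y)=\mathbb P(\tilde Y_r=y\mid A=a,X=x,Y=y)\in[\tau,1-\tau],
$$

where $\tau\in(0,1/2)$ is fixed. We call such a distribution a *two-coin crowd*. It is a *one-coin crowd* if the skills do not depend on $y$, as in the analysis of Singer et al. Set

$$
\rho=1-2\tau,\qquad w=1-\rho^2,\qquad
k=\begin{cases}4d-2&\text{(one-coin)},\\4d-1&\text{(two-coin)}.\end{cases}
$$

We assume $R\ge k$. Unless indicated otherwise, constants $c,C>0$ depend only on $d$ and $\tau$.

Write $Z_r=2\tilde Y_r-1$. A *rule* is a map $\phi:\{-1,1\}^R\to[0,1]$, and its output $\hat Y^\phi$ equals $1$ with probability $\phi(Z)$. Its *degree* is that of its multi-affine extension. Majority Vote is $\phi^{\rm MV}(z)=\mathbb I\{\sum_r z_r\ge0\}$. For a binary variable $B$, let

$$
\Delta_{\rm DP}(B)=|\mathbb P(B=1\mid A=1)-\mathbb P(B=1\mid A=0)|.
$$

**Definition 2.1 (Panel gap and amplification).** The *panel gap* $\delta_m$ of a crowd is the largest parity gap of a rule that reads a fixed set of at most $m$ votes. The *amplification* $\Lambda_m(\phi)$ is the least $L$ such that

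$$
\Delta_{\rm DP}(\hat Y^\phi)\le L\,\delta_m
$$

for every crowd in the model. It is infinite if no such $L$ exists.

Thus $\delta_1=\max_r\Delta_{\rm DP}(\tilde Y_r)$. In general, $\delta_m$ is the largest total variation distance between the two groups' laws of $m$ votes. It can be estimated without true labels.

**Fair annotators can form an unfair majority.** Take three identical one-coin annotators and no features.

| Group | $\mathbb P(Y=1\mid A)$ | Skill | $\mathbb P(\tilde Y_r=1\mid A)$ | $\mathbb P(\hat Y^{\rm MV}=1\mid A)$ |
|---|---|---|---|---|
| $A=0$ | 0.6 | 0.9 | 0.58 | 0.5944 |
| $A=1$ | 0.9 | 0.6 | 0.58 | 0.6184 |

The right side of (1) is zero. The left side is $0.024$, and it tends to $0.3$ as annotators are added. So (1) fails in the one-coin model with any constant. Taking $X=Y$ shows that assuming independence given $(A,X)$ does not restore it.

## 3. Theoretical Analysis

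The example extends to every panel size below $k$.

**Theorem 3.1 (Hidden bias).** For every $\varepsilon>0$ there is a crowd of identical annotators, with all skills above $1/2$ and parameters independent of $R$, such that $\delta_{k-1}=0$ and

$$
\Delta_{\rm DP}(Y)\ge\begin{cases}1/2-\varepsilon&\text{(one-coin)},\\1-\varepsilon&\text{(two-coin)}.\end{cases}
$$

Every method whose error tends to zero on this crowd has this gap in the limit. This includes Majority Vote and the Bayes-optimal aggregator.

For a fixed crowd size, we can say exactly which rules avoid hidden bias.

**Proposition 3.2.** In either model, $\Lambda_{k-1}(\phi)<\infty$ if and only if $\phi$ has degree less than $k$.

Majority Vote has degree $R$, so its amplification is infinite for all $m<k$. In the one-coin model without features, only affine rules admit a bound in terms of individual gaps. These are random mixtures of constant rules and rules that copy or negate a single annotator.

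From size $k$ onward, panels certify every rule.

**Theorem 3.3 (Sharp amplification).** In either model, for all $k\le m\le R$,

$$
c\left(\frac Rm\right)^{k/2}\le\Lambda_m(\phi^{\rm MV})\le\sup_\phi\Lambda_m(\phi)\le C\left(\frac Rm\right)^{k/2}.
$$

The lower bound already holds for identical annotators with skills above $1/2$.

**Interpretation.** Without features, one-coin annotators must be audited in pairs, and Majority Vote amplifies the pair gap by order $R$. Two-coin annotators must be audited in triples, and the factor is of order $R^{3/2}$. Each further feature value adds four annotators to the critical panel and a factor $R^2$ to the amplification. A bounded factor for Majority Vote requires panels containing a constant fraction of the crowd.

The lower bounds are proved in Appendix A and the upper bound in Appendix B. For the latter, we replace the rule by a low-degree polynomial with the same parity gap. We then estimate this polynomial from a random panel and turn the estimate into a bounded test. In the one-coin model, a symmetry between the two labels saves one degree.

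**Theorem 3.4 (Leading constant).** In the two-coin model, as $R\to\infty$ through odd integers,

$$
\Lambda_k(\phi^{\rm MV})\sim\sqrt{\frac2\pi}\,\frac{(k-2)!!}{k!}\left(\frac{R}{4\tau(1-\tau)}\right)^{k/2}.
$$

Without features, this is $\frac1{24\sqrt{2\pi}}\big(\frac{R}{\tau(1-\tau)}\big)^{3/2}$. The proof is in Appendix C.

## 4. The Least Amplifying Vote

We now ask whether another rule can keep the accuracy of Majority Vote while amplifying less.

Fix a reference skill $p\in(1/2,1-\tau]$. A sequence of rules $(\phi_R)$ has *exponent at least $E$* if, when all annotators have skill $p$, its error given either value of $Y$ is at most $e^{-ER+o(R)}$. Majority Vote attains the optimal exponent

$$
K=-\ln\big(2\sqrt{p(1-p)}\big),
$$

which is the one in Proposition 3.2 of Singer et al. For $0<\eta<K$, define

$$
\mathcal A(\eta)=\inf\Big\{\limsup_{R\to\infty}\Lambda_k(\phi_R):(\phi_R)\text{ has exponent at least }K-\eta\Big\}.
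$$

**Theorem 4.1 (Accuracy against amplification).** Fix $d,\tau,p$. As $\eta\downarrow0$, we have $\mathcal A(\eta)=\Theta(\eta^{-k})$ in both models. In the two-coin model,

$$
\mathcal A(\eta)\sim\frac1{2k}\left(\frac1\eta\ln\frac p{1-p}\right)^k.
$$

The lower bounds also hold with $\liminf$ in place of $\limsup$. Hence every sequence with exponent $K$ has $\Lambda_k(\phi_R)\to\infty$.

The lower bound covers weighted, asymmetric and randomized rules. The proof is in Appendix D.

**Implementation.** The upper bound is attained by randomizing near a tie. Let $J(t)$ be the Kullback–Leibler divergence of $\operatorname{Bernoulli}((1+t)/2)$ from $\operatorname{Bernoulli}(p)$.

1. Choose $s\in(0,2p-1)$ with $J(s)=K-\eta$.
2. Compute the average vote $\bar Z=R^{-1}\sum_rZ_r$.
3. Output $1$ with probability $H(\bar Z/s)$.

Here $H$ is a smooth step, equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$. Any such step gives the optimal order. The optimal constant is approached by smoothing the perfect spline of Louboutin and Schoenberg (see Schoenberg, 1971). For $k=3$, this spline satisfies $H_0(-t)=1-H_0(t)$ and

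$$
H_0(t)=\begin{cases}\frac12+t-\frac23t^3,&0\le t\le\frac12,\\[2pt]1-\frac23(1-t)^3,&\frac12\le t\le1.\end{cases}
$$

## 5. Conclusion

Individual parity gaps do not control the fairness of a crowd's majority. Panels of size $k$ are necessary and sufficient, and panels of size $m\ge k$ lose a factor of order $(R/m)^{k/2}$. Randomizing near ties makes the loss independent of $R$, at an unavoidable cost in the error exponent.

Our amplification results concern fixed rules that read only the votes. FairCrowd reads $A$ and is fitted to the distribution, so it falls outside this class, and our examples give a further reason to use such post-processing. We have not determined the one-coin leading constants or optimized the dependence on $d$ in Theorem 3.3.

## A. Crowds with hidden bias

### A.1 Notation

Identify a function $f$ on $\{-1,1\}^R$ with its multi-affine extension. Then $f(\theta)=\mathbb E_\theta f(Z)$, where the votes are independent with mean vector $\theta$. Write $z^T=\prod_{r\in T}z_r$ and $\partial_T=\prod_{r\in T}\partial_r$.

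A crowd has $N=4d$ *nodes*, listed with repetition: the vectors $\mathbb E[Z\mid a,x,y]$ in $Q=[-\rho,\rho]^R$. Let $\nu$ give each node the signed weight $(2a-1)\mathbb P(x,y\mid a)$. Then $\Delta_{\rm DP}(\hat Y^\phi)=|\nu(\phi)|$. Since $\nu(1)=0$, every real function $g$ of at most $m$ votes satisfies

$$
|\nu(g)|\le2\delta_m\|g\|_\infty.\tag{2}
$$

For $u_1<\dots<u_n$, the divided-difference weights $\alpha_i=\prod_{j\ne i}(u_i-u_j)^{-1}$ alternate in sign. The sum $\sum_i\alpha_iu_i^j$ vanishes for $0\le j\le n-2$. For larger $j$, it is the complete homogeneous symmetric polynomial of degree $j-n+1$ in the $u_i$.

We use these weights to distribute task types between the groups. Put $\alpha=\frac12\sum_i|\alpha_i|$. Type $i$ belongs to group $1$ if $\alpha_i>0$ and to group $0$ otherwise. Its probability within its group is $|\alpha_i|/\alpha$.

### A.2 Proof of Theorem 3.1

Fix $\gamma\in(0,\rho]$.

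*Two-coin model.* Take

$$
-1\le t_1<\dots<t_{2d}<0<t_{2d+1}<\dots<t_{4d}\le1,
$$

and use the weights of $u_i=t_i$. Type $i$ has label $\mathbb I\{t_i>0\}$ and common skill $(1+\gamma|t_i|)/2$. Each group contains $d$ types of each label, which we pair to form its $d$ feature values. Then

$$
\nu(z^T)=\gamma^{|T|}M_{|T|},\tag{3}
$$

where $M_j=\alpha^{-1}\sum_i\alpha_it_i^j$. This vanishes for $j<k$, so $\delta_{k-1}=0$.

Let the two middle points tend to zero with the others fixed. Their weights diverge, while the remaining weights stay bounded. These two types have opposite labels and lie in opposite groups. Hence $\Delta_{\rm DP}(Y)\to1$.

*One-coin model.* Take $0<t_1<\dots<t_{2d}\le1$ and use the weights of $u_i=t_i^2$. Each group contains $d$ types, which are its feature values. Give type $i$ the common skill $(1+\gamma t_i)/2$, and set

$$
\mathbb E[2Y-1\mid i]=t_1/t_i.
$$

Now (3) holds with

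$$
M_{2j}=\alpha^{-1}\sum_i\alpha_it_i^{2j},\qquad M_{2j+1}=t_1M_{2j}.
$$

Both vanish for $j\le2d-2$, so $\delta_{4d-3}=0$.

Let $t_2\to0$ with $t_1=t_2^2$ and the other points fixed. One group concentrates on type $1$, where $Y=1$. The other concentrates on type $2$, where $Y=1$ with probability $(1+t_2)/2$. Hence $\Delta_{\rm DP}(Y)\to1/2$.

Finally, every predictor satisfies

$$
|\Delta_{\rm DP}(\hat Y)-\Delta_{\rm DP}(Y)|\le\sum_a\mathbb P(\hat Y\ne Y\mid A=a).\tag{4}
$$

Put $t_*=\min_i|t_i|$. By Hoeffding's inequality, Majority Vote has error at most $e^{-R\gamma^2t_*^2/2}$ in each group. The Bayes-optimal aggregator, which sees $(Z,X,A)$, does at least as well. ∎

### A.3 Proof of Proposition 3.2

If $\deg\phi<k$, apply (2) to each monomial.

Suppose $n=\deg\phi\ge k$. In the one-coin construction, $M_n>0$. In the two-coin construction, $M_n\ne0$ for almost every choice of points. Choose $v\in(0,1]^R$ at which the degree-$n$ part of $\phi$ is nonzero, and give annotator $r$ the skill $(1+\gamma v_r|t_i|)/2$.

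Then $\nu(z^T)=\gamma^{|T|}v^TM_{|T|}$. Thus $\delta_{k-1}=0$, whereas $\nu(\phi)$ is a nonzero polynomial in $\gamma$. Some $\gamma\in(0,\rho]$ gives a positive gap. ∎

### A.4 The lower bound in Theorem 3.3

In each model, fix the points of Section A.2 so that $\Delta_{\rm DP}(Y)\ge2/5$. This gap does not depend on $\gamma$. We claim that

$$
\delta_m\le(\gamma\sqrt m)^k.\tag{5}
$$

This is trivial if $m\gamma^2>1$. Otherwise, let $g=\sum_Tg_Tz^T$ be a rule on $m$ votes. Parseval's identity gives $\sum_{T\ne\emptyset}g_T^2\le1/4$. Also $|\nu(z^T)|\le2\gamma^{|T|}$, and $\nu(z^T)=0$ for $|T|<k$. By Cauchy–Schwarz and $k\ge2$,

$$
\nu(g)^2\le\sum_{j\ge k}\binom mj\gamma^{2j}\le(m\gamma^2)^k\sum_{j\ge2}\frac1{j!}\le(m\gamma^2)^k.
$$

Take $\gamma=3/(t_*\sqrt R)$, which is at most $\rho$ for large $R$. Majority Vote then has error below $1/10$ in each group. By (4) its gap is at least $1/5$, so

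$$
\Lambda_m(\phi^{\rm MV})\ge\tfrac15(t_*/3)^k(R/m)^{k/2}.
$$

For the finitely many smaller $R$, the crowd with $Y=A$ and all skills $1-\tau$ has a positive gap and $\delta_m\le1$. Decreasing $c$ covers these cases. ∎

## B. The upper bound in Theorem 3.3

### B.1 Reduction to degree $k$

We use Euclidean norms for vectors and derivative tensors. For $\theta\in Q$, Parseval's identity reads

$$
\mathbb E_\theta f^2=\sum_T(\partial_Tf(\theta))^2\prod_{r\in T}(1-\theta_r^2)\ge\sum_Tw^{|T|}(\partial_Tf(\theta))^2.\tag{6}
$$

Given points $\theta^0,\dots,\theta^n$, let $\xi_j$ be a convex combination of $\theta^0,\dots,\theta^j$ whose coefficients are uniform on the simplex. The *Kergin polynomial* of $f$ is

$$
\mathcal Kf(z)=\sum_{j=0}^n\frac1{j!}\,\mathbb E\,D^jf(\xi_j)[z-\theta^0,\dots,z-\theta^{j-1}].\tag{7}
$$

It has degree at most $n$ and agrees with $f$ at every $\theta^i$, with repetitions allowed (Kergin, 1980; Micchelli, 1980). If $f$ is multi-affine, so is $\mathcal Kf$, because entries of $D^jf$ with a repeated index vanish.

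Suppose $\|D^jf\|\le B$ on the convex hull of the points for all $j\le n$. If $\theta$ is within distance $L\ge1$ of all the points, differentiating (7) gives

$$
\|D^\ell\mathcal Kf(\theta)\|\le C_nBL^{n-\ell},\qquad0\le\ell\le n.\tag{8}
$$

**Lemma B.1.** For every crowd and every multi-affine $f$, there is a polynomial $G$ with $\nu(G)=\nu(f)$ that is a convex combination of Kergin polynomials of $f$, each based on $k+1$ nodes.

*Proof.* In the two-coin model, interpolate at all $N=k+1$ nodes.

In the one-coin model, the nodes come in opposite pairs, and the two weights in a pair have the same sign. Set aside one pair $\theta,-\theta$, whose weights are proportional to $\beta,1-\beta$ for some $\beta\in[0,1]$. The remaining list $\theta^0,\dots,\theta^{k-1}$ is invariant under negation.

Let $G_0$ be the Kergin polynomial on this list. Appending $\pm\theta$ gives $G_0+W_\pm$, where

$$
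W_\pm(z)=F_\pm[z-\theta^0,\dots,z-\theta^{k-1}]
$$

for symmetric $k$-linear forms $F_\pm$. Both $W_\pm$ vanish on the list. Both are even functions, since $k$ is even and the list is symmetric.

Set $G=G_0+\beta W_++(1-\beta)W_-$. It agrees with $f$ on the list, and evenness gives

$$
\begin{aligned}
\beta G(\theta)+(1-\beta)G(-\theta)
&=\beta(G_0+W_+)(\theta)+(1-\beta)(G_0+W_-)(-\theta)\\
&=\beta f(\theta)+(1-\beta)f(-\theta).
\end{aligned}
$$

Hence $\nu(G)=\nu(f)$. ∎

Expand the $j$th term of (7) in coordinates. Each resulting product reads $j$ votes and is bounded by $2^j$. For any rule $\phi$, Lemma B.1 and (2) give

$$
|\nu(\phi)|\le\delta_k\sum_{j=1}^k2^{j+1}\sup_Q\sum_{|T|=j}|\partial_T\phi|
\le2\delta_k\sum_{j=1}^k\frac{(4R/w)^{j/2}}{\sqrt{j!}}.\tag{9}
$$

The second inequality uses (6) and Cauchy–Schwarz. This proves the upper bound for $k\le m<N^2$. Applied to sub-crowds, it also gives

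$$
\delta_n\le Cn^{k/2}\delta_k,\qquad k\le n\le R.\tag{10}
$$

### B.2 From square-integrable tests to bounded tests

The next lemma adapts the standard truncation-and-iteration argument for dual Khintchine inequalities.

**Lemma B.2.** There are constants $L_0\ge1$ and $C$, depending only on $N$ and $\tau$, with the following property. Let $\theta^1,\dots,\theta^N\in[-\rho,\rho]^n$. Let $u_1,\dots,u_N$ be functions on $\{-1,1\}^n$ such that $u_i=u_j$ whenever $\|\theta^i-\theta^j\|\le L_0$. Then some function $u$ satisfies

$$
u(\theta^i)=u_i(\theta^i)\ \text{ for all }i,\qquad
\|u\|_\infty\le C\max_i(\mathbb E_{\theta^i}u_i^2)^{1/2}.
$$

*Proof.* **Step 1: fourth moments.** Apply Cauchy–Schwarz, with weights $(w/2)^{|U|}$, to

$$
\partial_Tg(\theta+h)=\sum_{U\cap T=\emptyset}\partial_{T\cup U}g(\theta)\,h^U.
$$

Summing over $T$ and using (6), we obtain

$$
\sum_T(w/2)^{|T|}(\partial_Tg(\theta+h))^2\le e^{2\|h\|^2/w}\,\mathbb E_\theta g^2.\tag{11}
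$$

We also use hypercontractivity: a multi-affine $G$ of degree less than $N$ satisfies $\mathbb E_\theta G^4\le C(\mathbb E_\theta G^2)^2$ for all $\theta\in[-\rho,\rho]^n$ (O'Donnell, 2014, Theorem 10.21).

Together, (11), (8), (6) and hypercontractivity give, for each $L\ge1$, a number $M(L)\ge1$ independent of $n$ with the following property. Suppose a sublist of nodes has diameter at most $L$, and $\mathbb E_{\theta^i}g^2\le1$ at each of them. Then the Kergin polynomial $G$ of $g$ on that sublist satisfies $\mathbb E_{\theta^i}G^4\le M(L)$ at each of them.

**Step 2: clusters.** Put $b(L)=64\sqrt{NM(L)}$. Start with singleton clusters and $L=1$. While two clusters are at distance less than $b(L)$, merge them and replace $L$ by $2L+b(L)$.

There are at most $N-1$ merges, so the final $L$ is one of $N$ predetermined values. Let $L_0$ be the largest of these. The final clusters have diameter at most $L$ and mutual distance at least $b(L)$. In particular, the $u_i$ coincide within each cluster.

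Assign $z$ to the cluster of its nearest node, breaking ties in a fixed way. Under $\theta^i$, a node $\theta^j$ is at least as near as $\theta^i$ only if

$$
\langle Z-\theta^i,\theta^j-\theta^i\rangle\ge\tfrac12\|\theta^j-\theta^i\|^2.
$$

By Chebyshev's inequality, the wrong cluster is assigned with probability at most $4N/b(L)^2=1/(1024M)$, where $M=M(L)$.

**Step 3: iteration.** Normalize so that $\max_i\mathbb E_{\theta^i}u_i^2\le1$. For each cluster $\mathcal C$, let $G_{\mathcal C}$ be the Kergin polynomial of its common function on its nodes. Put $\lambda=4\sqrt M$. If $z$ is assigned to $\mathcal C$, define

$$
v(z)=G_{\mathcal C}(z)\,\mathbb I\{|G_{\mathcal C}(z)|\le\lambda\}.
$$

For $i\in\mathcal C$, set $u_i'=G_{\mathcal C}-v$. Then $u_i(\theta^i)=v(\theta^i)+u_i'(\theta^i)$. Bounding the effects of truncation and wrong assignment separately,

$$
(\mathbb E_{\theta^i}u_i'^2)^{1/2}\le\frac{\sqrt M}\lambda+\frac{2\lambda}{32\sqrt M}=\frac12.
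$$

The residuals $u_i'$ again coincide within clusters. Repeat this step with the same clusters, and let $u$ be the sum of the successive functions $v$. Then $\|u\|_\infty\le2\lambda$. The residual means tend to zero, so $u(\theta^i)=u_i(\theta^i)$. ∎

### B.3 Panels of size $m\ge N^2$

Fix a rule $\phi$ and write $\nu(f)=\sum_i\nu_if(\theta^i)$. Put $q=m/(8R)$ and $\sigma=q^{-1/2}$.

**Choice of panel.** For each pair of nodes, select the $\lfloor m/N^2\rfloor$ coordinates on which they differ most. Their union $S_0$ has size at most $m/2$. Since $\lfloor m/N^2\rfloor\ge m/(2N^2)$,

$$
\|(\theta^i-\theta^j)_{S_0}\|\ge\frac2{N\sigma}\|\theta^i-\theta^j\|.\tag{12}
$$

Let $S_1$ contain each coordinate independently with probability $q$, and put $S=S_0\cup S_1$. If $|S|>m$, then $|S_1|>m/2$ and $|S|\le2|S_1|$. Therefore

$$
\mathbb E\big[|S|^k\,\mathbb I\{|S|>m\}\big]\le Ce^{-m/4}\,\mathbb Ee^{|S_1|}\le Ce^{-m/4+(e-1)m/8}\le C.
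$$

With (10), this yields

$$
\mathbb E\,\delta_{|S|}^2\le C\delta_m^2.\tag{13}
$$

**Local polynomials.** Join nodes at distance at most $NL_0\sigma$. The connected components have diameter at most $N^2L_0\sigma$. By (12), nodes in different components remain more than $L_0$ apart when restricted to $S$.

If there is one component, attach to it the polynomial of Lemma B.1 for $f=\phi$. Otherwise, attach to each component the Kergin polynomial of $\phi$ on its nodes, which has degree at most $N-2\le k$. Write $G_i$ for the polynomial attached to the component of node $i$. In both cases, (6) and (8) give

$$
\nu(\phi)=\sum_i\nu_iG_i(\theta^i),\qquad\|D^\ell G_i(\theta^i)\|\le C\sigma^{k-\ell}\quad(0\le\ell\le k).\tag{14}
$$

**Estimation from the panel.** Define $\hat Z_r=Z_r\,\mathbb I\{r\in S_1\}/q$. Under $\theta^i$ and the randomness of $S_1$, these variables are independent, with means $\theta^i_r$ and variances at most $\sigma^2$.

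Given $S_1$, the function $u_i(Z)=G_i(\hat Z)$ reads only votes in $S$. Since $G_i$ is multi-affine, (14) gives

$$
\mathbb E_{S_1}u_i(\theta^i)=G_i(\theta^i),\qquad
\mathbb E_{S_1}\mathbb E_{\theta^i}u_i^2\le\sum_T\sigma^{2|T|}(\partial_TG_i(\theta^i))^2\le C\sigma^{2k}.
$$

For each $S_1$, Lemma B.2 applies to the nodes restricted to $S$. Together with (2), it shows that

$$
\Big|\sum_i\nu_iu_i(\theta^i)\Big|\le C\delta_{|S|}\Big(\sum_i\mathbb E_{\theta^i}u_i^2\Big)^{1/2}.
$$

Average over $S_1$, then apply Cauchy–Schwarz and (13). The result is $|\nu(\phi)|\le C\sigma^k\delta_m$, where $\sigma^k=(8R/m)^{k/2}$. ∎

## C. Proof of Theorem 3.4

For a rule $\phi$, define

$$
B_j=\max_{|T|=j}\sup_Q|\partial_T\phi|,\qquad
B'=\max_{|T|=k-1}\sup_{\theta\in Q}|\theta\cdot\nabla\partial_T\phi(\theta)|.
$$

**Lemma C.1.** In the two-coin model,

$$
2\sup_Q\Big|\sum_{|T|=k}\partial_T\phi\Big|\le\Lambda_k(\phi)\le2\binom RkB_k+C\Big(R^{k-1}B'+\sum_{j=1}^{k-1}R^jB_j\Big).
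$$

*Proof. Lower bound.* Let $\theta$ be interior to $Q$. Take $k+1=4d$ distinct small numbers $t_i$, and distribute the nodes $\theta+t_i\mathbf 1$ between the groups using the weights of the $t_i$. Each group receives $2d$ nodes. Assigning them arbitrarily to the pairs $(x,y)$ defines a two-coin crowd.

If a rule $g$ reads $k$ votes, then $g(\theta+t\mathbf 1)$ has degree at most $k$ in $t$. Its coefficient of $t^k$ is the top Fourier coefficient of $g$, which has modulus at most $1/2$. Hence $\delta_k\le1/(2\alpha)$. As the $t_i$ tend to zero,

$$
\alpha\,\nu(\phi)\longrightarrow\frac1{k!}\frac{d^k}{dt^k}\phi(\theta+t\mathbf 1)\Big|_{t=0}=\sum_{|T|=k}\partial_T\phi(\theta).
$$

This proves the bound at interior points, and continuity extends it to $Q$.

*Upper bound.* Interpolate $\phi$ at all the nodes. The terms $j<k$ of (7) are bounded as in (9). With $F=\mathbb E D^k\phi(\xi_k)/k!$, the last term equals

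$$
F[z,\dots,z]-\sum_{\ell=0}^{k-1}F[z,\dots,z,\theta^\ell,z-\theta^{\ell+1},\dots,z-\theta^{k-1}].\tag{15}
$$

The first part is $\sum_{|T|=k}\mathbb E\,\partial_T\phi(\xi_k)\,z^T$. By (2), it contributes at most $2\binom RkB_k\delta_k$.

Entries of the contracted tensor $F[\theta^\ell,\cdot]$ vanish on repeated indices. The other entries have the form $\mathbb E[\theta^\ell\cdot\nabla g(\xi_k)]/k!$, where $g=\partial_T\phi$ and $|T|=k-1$.

Write $\xi_k=\theta^\ell+\lambda(\zeta-\theta^\ell)$, where $\zeta$ is a random convex combination of the other nodes, and $\lambda$ is independent of $\zeta$ with density $k\lambda^{k-1}$ on $[0,1]$. Integration by parts in $\lambda$ gives

$$
\mathbb E[(\xi_k-\theta^\ell)\cdot\nabla g(\xi_k)]=k\big(\mathbb Eg(\zeta)-\mathbb Eg(\xi_k)\big).
$$

Each entry therefore has modulus at most $(B'+2kB_{k-1})/k!$. Expanding in coordinates and using (2), the sum in (15) contributes at most $CR^{k-1}(B'+B_{k-1})\delta_k$. ∎

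*Proof of Theorem 3.4.* For an odd integer $n$,

$$
\int_{-\pi/2}^{\pi/2}\frac{\sin nt}{\sin t}\,dt=\pi\operatorname{sign}(n).
$$

Apply this to $n=\sum_rZ_r$, take expectations and differentiate. For $|T|=j\ge1$,

$$
\partial_T\phi^{\rm MV}(\theta)=\frac1{2\pi}\operatorname{Im}\Big[i^j\int_{-\pi/2}^{\pi/2}\sin^{j-1}t\;\chi_T(t)\,dt\Big],\qquad
\chi_T(t)=\prod_{r\notin T}(\cos t+i\theta_r\sin t).\tag{16}
$$

On $Q$, each factor has squared modulus at most $1-w\sin^2t$. Define

$$
I_j=\frac1{2\pi}\int_{-\pi/2}^{\pi/2}|\sin t|^{j-1}e^{-w(R-k)\sin^2t/2}\,dt.
$$

Then $B_j\le I_j$ for $1\le j\le k$. Substituting $t=u/\sqrt R$ and using dominated convergence gives

$$
I_j=O(R^{-j/2}),\qquad I_k\sim\frac{(k-2)!!}{\sqrt{2\pi}}(wR)^{-k/2}.
$$

To bound $B'$, use the following identity, which can be checked one factor at a time:

$$
\theta\cdot\nabla_\theta\chi_T=(R-|T|)\sin^2t\;\chi_T+\sin t\cos t\;\chi_T'.
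$$

Insert it in (16) and integrate by parts. The boundary terms vanish because $\cos(\pm\pi/2)=0$, leaving

$$
B'\le RI_{k+1}+kI_{k-1}=O(R^{-(k-1)/2}).
$$

Lemma C.1 now gives $\Lambda_k(\phi^{\rm MV})\le2\binom RkI_k+O(R^{(k-1)/2})$.

For the lower bound, let $(R+1)/2$ coordinates of $\theta$ equal $\rho$ and the rest equal $-\rho$. For $|T|=k$, pair conjugate factors in $\chi_T$. This leaves $(1-w\sin^2t)^{R/2+O(1)}$ times at most $k+1$ unpaired factors, each of which tends to $1$ when $t=u/\sqrt R$.

Since $i^k=-i$, dominated convergence in (16) gives $\partial_T\phi^{\rm MV}(\theta)=-(1+o(1))I_k$, uniformly in $T$. Lemma C.1 gives $\Lambda_k(\phi^{\rm MV})\ge(2-o(1))\binom RkI_k$, which matches the upper bound. ∎

## D. Proof of Theorem 4.1

Put $b=2p-1$. The function $J$ decreases strictly from $K$ to $0$ on $[0,b]$, and $J'(0)=-\frac12\ln\frac p{1-p}$. The solution of $J(s)=K-\eta$ therefore satisfies

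$$
\frac2s\sim\frac1\eta\ln\frac p{1-p}.
$$

It suffices to prove that $\mathcal A(\eta)=\Theta(s^{-k})$, and that $\mathcal A(\eta)\sim(2/s)^k/(2k)$ in the two-coin model.

### D.1 Lower bounds

Let $(\phi_R)$ have exponent at least $J(s)$, and put $h_R(t)=\phi_R(t\mathbf 1)$. Fix $t\in(s,b]$ and $0<\varepsilon<J(s)-J(t)$. By the law of large numbers, under $t\mathbf 1$ the likelihood ratio of $t\mathbf 1$ against $b\mathbf 1$ is at most $e^{R(J(t)+\varepsilon)}$ with probability tending to one. Hence

$$
1-h_R(t)\le o(1)+e^{R(J(t)+\varepsilon)}(1-h_R(b))\longrightarrow0.
$$

The same argument applies to the other label, so

$$
h_R\to0\ \text{ on }[-b,-s),\qquad h_R\to1\ \text{ on }(s,b].\tag{17}
$$

*The order, in both models.* Use the crowd of Section A.4 with $\gamma=2s/t_*$, which is at most $b$ for small $\eta$. Every $\gamma|t_i|$ lies in $(s,b]$. By (17), the error of $\phi_R$ tends to zero, so its gap tends to $\Delta_{\rm DP}(Y)\ge2/5$. By (5),

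$$
\liminf_R\Lambda_k(\phi_R)\ge cs^{-k}.
$$

*The two-coin constant.* Lemma C.1 gives

$$
\Lambda_k(\phi_R)\ge\frac2{k!}\sup_{[-b,b]}|h_R^{(k)}|.
$$

Suppose this supremum is at most $L$ along a subsequence. Since $0\le h_R\le1$, the intermediate derivatives are also uniformly bounded. By Arzelà–Ascoli, a further subsequence converges in $C^{k-1}$ to a function $h$ whose $(k-1)$th derivative is $L$-Lipschitz. By (17), $h=0$ on $[-b,-s]$ and $h=1$ on $[s,b]$.

Let $U_{k-1}$ be the Chebyshev polynomial of the second kind. The polynomial $V(t)=(s/2)^{k-1}U_{k-1}(t/s)$ is monic, and $\int_{-s}^s|V|=2^{2-k}s^k$. The derivatives $h',\dots,h^{(k-1)}$ vanish at $\pm s$, so integrating by parts $k-1$ times gives

$$
(k-1)!=\Big|\int_{-s}^sVh^{(k)}\Big|\le L\,2^{2-k}s^k.
$$

Consequently $\liminf_R\Lambda_k(\phi_R)\ge(2/s)^k/(2k)$.

### D.2 Upper bounds

Let $H:\mathbb R\to[0,1]$ be a smooth step as in Section 4, and put $\phi_R(z)=H(\bar z/s)$ on $\{-1,1\}^R$. By Chernoff's bound, both conditional errors at skill $p$ are at most $e^{-RJ(s)}$.

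For $|T|=j$, let $\bar Z_T$ be the average vote after replacing the votes in $T$ by independent uniform variables on $[-1,1]$. The fundamental theorem of calculus gives

$$
\partial_T\phi_R(\theta)=(Rs)^{-j}\,\mathbb E_\theta H^{(j)}(\bar Z_T/s).\tag{18}
$$

Thus $B_j\le(Rs)^{-j}\|H^{(j)}\|_\infty$. The first inequality in (9) yields $\Lambda_k(\phi_R)\le C_Hs^{-k}$ in both models, where $C_H$ may also depend on $H$.

For the constant, note that $\mathbb E_\theta|\bar Z_T-\bar\theta|=O(R^{-1/2})$, uniformly over $\theta$ and $|T|=k$. For fixed $s$ and $|T|=k-1$, equation (18) therefore gives, uniformly,

$$
\theta\cdot\nabla\partial_T\phi_R(\theta)=(Rs)^{1-k}\Big(\frac{\bar\theta}sH^{(k)}(\bar\theta/s)+o(1)\Big).
$$

Because $H^{(k)}$ vanishes outside $[-1,1]$, we have $B'\le(Rs)^{1-k}(\|H^{(k)}\|_\infty+o(1))$. In the two-coin model, Lemma C.1 now gives

$$
\limsup_R\Lambda_k(\phi_R)\le\frac{2\|H^{(k)}\|_\infty}{k!\,s^k}+C_Hs^{1-k}.\tag{19}
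$$

Finally, we use the perfect spline (Schoenberg, 1971). There is a nondecreasing $H_0\in C^{k-1}(\mathbb R)$, equal to $0$ on $(-\infty,-1]$ and $1$ on $[1,\infty)$, whose $(k-1)$th derivative has Lipschitz constant $2^{k-2}(k-1)!$. Its derivative is the normalized B-spline with knots $\cos(j\pi/k)$, $0\le j\le k$.

Let $\psi$ be a smooth probability density supported on $[-\varepsilon,\varepsilon]$, and take $H(t)=(H_0*\psi)((1+\varepsilon)t)$. This is a smooth step with

$$
\|H^{(k)}\|_\infty\le(1+\varepsilon)^k2^{k-2}(k-1)!.
$$

Substitute this into (19), let $s\to0$, and then let $\varepsilon\to0$. We obtain $\mathcal A(\eta)\le(1+o(1))(2/s)^k/(2k)$, which matches the lower bound. ∎
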